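# Beyond the Privacy Blanket: A Black-Box Theorem for Differentially Oblivious Shuffling with One Message, and Its Failure with Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Protocols in the shuffle model of differential privacy depend on a trusted party that mixes the users' messages. A *differentially oblivious* shuffle is a cheaper substitute, which only hides, up to parameters $(\epsilon,\delta)$, whether two messages were exchanged. The best general theorem justifying this substitution covers randomizers with pure local differential privacy, and gives the guarantee of the worst such randomizer.

We show that the substitution is sound for *every* protocol in which users send one message each, produced by a common randomizer. If the protocol is $(\epsilon',\delta')$-differentially private with a trusted shuffler, then it is $(\epsilon+O(\epsilon'),\,\delta+O(\delta'))$-differentially private with any $(\epsilon,\delta)$-differentially oblivious shuffle, against the same static, semi-honest coalitions. The constants are absolute, and nothing else is assumed about the randomizer.

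We also show that no such theorem holds when each of the $n$ users sends two messages through one shuffler. For constant $\epsilon'$ and inverse-polynomial $\delta'$, there is a private two-message protocol that is broken by a shuffle with $\epsilon=\tilde O(n^{-1/2})$ and $\delta=0$. With $O(\log n)$ messages, $\epsilon=\tilde O(1/n)$ suffices, which is optimal up to logarithmic factors.

## 1 Introduction

In the *shuffle model* of differential privacy [4, 6, 9], each user randomizes its input and hands the result to a trusted shuffler. The server sees only the multiset of messages. Anonymity can make this multiset far more private than any single message, and a large literature quantifies the effect for particular randomizers.

Implementing the shuffler securely is expensive. Gordon, Katz, Liang, and Xu [15] therefore proposed *differential obliviousness*, which asks only that exchanging two honest users' messages change the adversary's view by $(\epsilon,\delta)$. They showed that onion routing achieves this with low communication. Their main theorem says that, for randomized response, such a shuffle turns an $(\epsilon',\delta')$ guarantee into an $(\epsilon+\epsilon',\delta+\delta')$ guarantee. They also treat all randomizers with $\epsilon_0$-local differential privacy (LDP), with $\epsilon'$ given by the privacy-blanket bound [2]. Zhou and Shi [20] and Zhou, Shi, Chan, and Maimon [21] improved that bound to

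$$\epsilon'=O\left((e^{\epsilon_0/2}-e^{-\epsilon_0/2})\sqrt{\log(1/\delta')/(n-t)}\right)\tag{1}$$

for $t$ corrupted users, provided $e^{\epsilon_0}$ is at most a small multiple of $(n-t)/\log(1/\delta')$. This is the optimal order for the worst $\epsilon_0$-LDP randomizer.

These results each adapt one particular analysis of the trusted shuffler. They do not tell us whether a protocol that was proved private in some other way survives the substitution. In particular, (1) says nothing about Gaussian noise, and it does not improve for randomizers that benefit more from shuffling than the worst one does.

**Our contributions.** We prove a theorem that uses the trusted-shuffler guarantee as a black box (Theorem 3.1). For any single-message randomizer shared by all users, $(\epsilon',\delta')$-privacy with a trusted shuffler implies $(\epsilon+C\epsilon',\delta+C\delta')$-privacy with any $(\epsilon,\delta)$-differentially oblivious shuffle, where $C$ is an absolute constant. As in [15], corruptions are static and semi-honest.

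Every shuffle reveals the multiset. So, up to $C$ and the shuffle's own parameters, this is the best possible guarantee for *each* randomizer. The constant is not optimized ($C=1400$ works), and we do not know whether $C=1$ is possible, as it is for the randomized-response analysis in [15]. For $\epsilon_0$-LDP randomizers, the first step of our proof alone gives (1) with small explicit constants (Corollary 3.7).

We then show that one message per user is the limit of such a theorem. Take $\epsilon'$ constant, $\delta'$ inverse polynomial, and $t\le n/2$, and let all messages pass through one shuffler.

- With two messages per user, a private protocol can lose its privacy under a shuffle with $\epsilon=O(\log^2 n/\sqrt n)$ and $\delta=0$ (Theorem 4.1).
- With a large constant number $k$ of messages, the same happens at $\epsilon=n^{-1+O(1/k)}$. With $O(\log n)$ messages, it happens at $\epsilon=O(\log n/n)$ (Theorem 4.2).

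The last bound is tight up to logarithmic factors (Proposition 4.3).

### 1.1 Related Work

**Differentially oblivious shuffling.** The closest works are [15, 20, 21]. Besides proving (1), Zhou et al. adapt several specific multi-message protocols to this model. Balle, Bell, and Gascón [1] point out that other important multi-message protocols are not known to be realizable in it. Our negative results rule out a generic compiler that simply replaces the shuffler, though they leave the status of those particular protocols open. Ghazi et al. [12] obtain private summation from *independent* imperfect shufflers, one for each message index. Our counterexamples do not apply to that model.

**Amplification by a trusted shuffler.** General bounds appear in [2, 9, 10]. Takagi and Liew [19] treat randomizers without pure LDP, including the Gaussian mechanism. Theorem 3.1 transfers any such bound that holds for all neighboring inputs.

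**Techniques.** When all other users hold the same input, the likelihood ratio of the shuffled output is an average of independent terms. This identity underlies the analyses and lower bounds in [2, 14, 18, 19], and similar averages arise for random allocation [11]. Our concentration step uses the stopping-time method of Hoffmann-Jørgensen [16]. Theorem 4.2 uses the split-and-mix protocol of Ishai et al. [17], whose privacy we prove by the second-moment method of [3, 13]. To our knowledge, the black-box theorem and the separations are new.

## 2 Definitions

**Differential privacy.** Write $z_+=\max\{z,0\}$. Input vectors are *neighboring* if they differ in one position. A randomized map is $(\epsilon,\delta)$-DP [8, 7] if its output distributions $P,Q$ on any two neighboring inputs satisfy $P(V)\le e^\epsilon Q(V)+\delta$ for all sets $V$. Equivalently, $\sum_z(P(z)-e^\epsilon Q(z))_+\le\delta$. The inequality for sets extends to expectations of functions with values in $[0,1]$. A randomizer is $\epsilon_0$-LDP if it is $(\epsilon_0,0)$-DP as a map on a single input.

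We write the proofs for countable message spaces. For general spaces, read probabilities as densities with respect to the sum of the finitely many distributions involved.

**The shuffle model.** Each of $n$ users applies the same randomizer $\mathcal R$ to its input, with independent coins. In the protocol $\mathcal R^{\mathcal S}$, the messages go to a trusted shuffler $\mathcal S$, which gives their multiset to the server. A *shuffle protocol* $\Sigma$ is any protocol in which the server outputs this multiset, and $\mathcal R^\Sigma$ denotes the result of running $\Sigma$ in place of $\mathcal S$.

**Differentially private protocols.** The adversary is a fixed set $A$ consisting of the server and at most $t<n$ users. Its members follow the protocol and pool their views. Subscripts $A$ and $H$ refer to corrupted and honest users.

**Definition 2.1.** A protocol is *$(\epsilon,\delta)$-DP for $t$ corrupted users* if, for every such $A$ and every $\mathbf x_A$, the map from $\mathbf x_H$ to the view of $A$ is $(\epsilon,\delta)$-DP.

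**Shuffle protocols.** A *transposition* exchanges two entries of a vector.

**Definition 2.2** ([15]). $\Sigma$ is *$(\epsilon,\delta)$-differentially oblivious for $t$ corrupted users* if, for every such $A$, every $\mathbf y_A$, every $\mathbf y_H,\mathbf y'_H$ related by a transposition, and every set $V$,

$$\Pr[\mathrm{VIEW}_{\Sigma,A}(\mathbf y_A,\mathbf y_H)\in V]\le e^\epsilon\Pr[\mathrm{VIEW}_{\Sigma,A}(\mathbf y_A,\mathbf y'_H)\in V]+\delta.$$

A *$k$-message* randomizer outputs $k$ messages. All $kn$ messages go to one shuffler, and a transposition may exchange any two messages held by honest users.

## 3 Distributing Any Single-Message Protocol

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $\mathcal R$ be any single-message randomizer such that $\mathcal R^{\mathcal S}$ is $(\epsilon',\delta')$-DP for $t$ corrupted users. Let $\Sigma$ be $(\epsilon,\delta)$-differentially oblivious for $t$ corrupted users. Then $\mathcal R^\Sigma$ is $(\epsilon+C\epsilon',\,\delta+C\delta')$-DP for $t$ corrupted users.*

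*More precisely, let $r_0=\max\{e^{\epsilon'}-1,\,32\delta'\}$. For $t$ corrupted users:*

*(a) if $r_0\le1/34$, then $\mathcal R^\Sigma$ is $(\epsilon+40r_0,\ \delta+88\delta')$-DP;*

*(b) if $\delta'\le1/68$, then $\mathcal R^\Sigma$ is $(\epsilon+3\epsilon'+7,\ \delta+13\delta')$-DP.*

**Overview of the proof.** Call the user whose input changes the *target*. The proof in [15] fixes the multiset and matches its arrangements under the two inputs, so that matched arrangements differ by one transposition.

For general randomizers no such matching exists. Suppose $\mathcal R$ outputs its input bit with probability $0.9$, and $\bot$ otherwise. If many users hold each bit, the multiset hides the target's input well. Yet a vector in which the target sent $0$ cannot be turned, by one transposition, into a possible vector in which the target sent $1$, since some user with input $1$ would have to receive the $0$. So we must use the privacy of $\mathcal R^{\mathcal S}$ on *other* input vectors.

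We argue through two hybrids. Let the target's input be $a$ or $b$. Start with $a$, and give input $b$ to a uniformly random honest partner. Exchanging the messages of the target and the partner leads to the experiment in which the target holds $b$ and a random partner holds $a$. This is the only use of obliviousness.

It remains to show that changing a random partner's input is hard to detect from the *ordered* vector of messages. The likelihood ratio of this change is an average of independent terms, one per user. If all users held the input of user $j$, such an average would be the likelihood ratio of the trusted shuffler, which is controlled by hypothesis. We convert that control into exponential-moment bounds, which can be multiplied across users with different inputs.

### 3.1 Notation and Preliminaries

We may assume $\delta'>0$, since the case $\delta'=0$ follows by taking a limit. Fix $A$, its inputs, and a set $V$ of views. Let $m$ be the number of honest users. The adversary knows its own messages, so the multiset of the $m$ honest messages is $(\epsilon',\delta')$-DP. If $m=1$, the theorem follows by post-processing. Assume $m\ge2$ and put $N=m-1$.

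Fix neighboring honest inputs that differ for user $m$. Let $\mu_1,\dots,\mu_N$ be the message distributions of the other honest users, and let $\alpha,\beta$ be the two message distributions of the target. Put

$$\mu=\mu_1\times\dots\times\mu_N,\qquad P=\mu\times\alpha,\qquad Q=\mu\times\beta.$$

Let $g(\mathbf y,v)$ be the probability that the view lies in $V$ when the other honest users send $\mathbf y$ and the target sends $v$. We must bound $\mathbb E_Pg$ in terms of $\mathbb E_Qg$.

Let $\tilde g=\min\{1,e^\epsilon g\}$. Applying Definition 2.2 for each value of the corrupted users' randomizer coins, and averaging, gives

$$g(\mathbf z)\le\tilde g(\mathbf z')+\delta\qquad\text{whenever $\mathbf z,\mathbf z'$ are equal or related by a transposition.}\tag{2}$$

### 3.2 Step 1: Using Differential Obliviousness of $\Sigma$

For each $j\le N$, let $\alpha_j$ be a measure with $0\le\alpha_j\le\alpha$ that vanishes wherever $\mu_j$ does. Write $|\alpha_j|$ for its total mass. For $\mathbf Y\sim\mu$, define

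$$L_\alpha=\frac1N\sum_{j=1}^N\frac{\alpha_j(Y_j)}{\mu_j(Y_j)},\qquad L_\beta=\frac1N\sum_{j=1}^N\frac{\beta(Y_j)}{\mu_j(Y_j)}.$$

**Lemma 3.2.** *For all $\ell,u>0$,*

$$\mathbb E_Pg\le e^\epsilon\frac u\ell\,\mathbb E_Qg+\delta+\frac{\mathbb E(\ell-L_\beta)_+}{\ell}+\max_j(1-|\alpha_j|)+\frac{\mathbb E(L_\alpha-u)_+}{\ell}.$$

*Proof.* For $\mathbf y$ in the support of $\mu$, define weights

$$w_j(\mathbf y)=\frac{\beta(y_j)/\mu_j(y_j)}{N\max\{L_\beta(\mathbf y),\ell\}}.$$

They sum to $1-(\ell-L_\beta)_+/\ell\le1$ and do not depend on the target's message. Since $0\le g\le1$,

$$\mathbb E_Pg\le\frac{\mathbb E(\ell-L_\beta)_+}{\ell}+\max_j(1-|\alpha_j|)+\sum_j\sum_{\mathbf y,v}\mu(\mathbf y)w_j(\mathbf y)\alpha_j(v)\,g(\mathbf y,v).$$

In the $j$th term of the last sum, apply (2) to the exchange of $y_j$ and $v$. The coefficients of $g$ sum to at most $1$, so this adds at most $\delta$ in total. Next use

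$$\mu(\mathbf y)w_j(\mathbf y)\le\frac{\beta(y_j)}{N\ell}\prod_{i\ne j}\mu_i(y_i),$$

and interchange the names of the summation variables $y_j$ and $v$. The last sum is then at most

$$\delta+\frac1{N\ell}\sum_j\sum_{\mathbf y,v}\beta(v)\,\alpha_j(y_j)\prod_{i\ne j}\mu_i(y_i)\;\tilde g(\mathbf y,v)=\delta+\frac1\ell\,\mathbb E_Q[L_\alpha\tilde g].$$

Finally, $L_\alpha\tilde g\le ue^\epsilon g+(L_\alpha-u)_+$. $\square$

### 3.3 Step 2: Using Differential Privacy of $\mathcal R^{\mathcal S}$

Let $\omega,\nu$ be the distributions of $\mathcal R$ on any two inputs. Draw $Z_1,\dots,Z_m$ independently from $\omega$, and put

$$X_i=\frac{\nu(Z_i)}{\omega(Z_i)},\qquad\bar X=\frac1m\sum_{i=1}^mX_i,\qquad s=\nu(\{z:\omega(z)=0\})=1-\mathbb EX_1.$$

**Lemma 3.3.** $\ \mathbb E(\bar X-e^{\epsilon'})_++s\le\delta'$ *and* $\ \mathbb E(e^{-\epsilon'}-\bar X)_+\le e^{-\epsilon'}\delta'$.

*Proof.* Compare $m$ honest messages drawn from $\omega$ with $m-1$ drawn from $\omega$ and one from $\nu$. List each multiset in uniformly random order. The first list has distribution $\omega^m$. The second has density $\bar X$ with respect to $\omega^m$ on the support of $\omega^m$, and has mass $s$ outside it. The two claims are the two directions of $(\epsilon',\delta')$-DP. $\square$

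Now fix any $r\ge r_0$, and set

$$\rho=\frac{4\delta'}r\le\frac18,\qquad\lambda=\frac{\ln(1/\rho)}{6r}\ge\frac1{3r}.$$

These parameters do not depend on $\omega$ or $\nu$. Let $\xi_i=(X_i-\mathbb EX_i)/m$, and let $\bar\xi_i$ be the point of $[-4r,4r]$ nearest to $\xi_i$.

**Lemma 3.4.** $\ m\,\mathbb E(|\xi_1|-4r)_+\le3\delta'$ *and* $\ (\mathbb Ee^{\pm\lambda\bar\xi_1})^m\le2e^{2r\lambda}$.

*Proof.* Let $W_i=\xi_1+\dots+\xi_i$, so that $W_m=\bar X-1+s$. Since $r\ge e^{\epsilon'}-1\ge1-e^{-\epsilon'}$,

$$(W_m-r)_+\le(\bar X-e^{\epsilon'})_++s,\qquad(-W_m-r)_+\le(e^{-\epsilon'}-\bar X)_+.$$

Lemma 3.3 therefore gives $\mathbb E(|W_m|-r)_+\le2\delta'$.

Let $\sigma$ be the first index $i\le m$ with $|W_i|>2r$, or $\infty$ if there is none. The sequence $(|W_i|-r)_+$ is a submartingale, so optional stopping yields

$$\mathbb E\big[(|W_\sigma|-r)\mathbf 1_{\sigma\le m}\big]\le2\delta'.\tag{3}$$

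In particular, $\Pr[\sigma\le m]\le2\delta'/r=\rho/2\le1/16$.

If $\sigma\ge i$ and $|\xi_i|>4r$, then $\sigma=i$ and $|W_\sigma|-r\ge|\xi_i|-3r$. The event $\sigma\ge i$ is independent of $\xi_i$ and has probability at least $15/16$. Summing over $i$ and using (3) gives $\frac{15}{16}m\,\mathbb E(|\xi_1|-4r)_+\le2\delta'$, which implies the first claim.

For the second claim we treat the plus sign; the other case is symmetric. Let $\varphi=\mathbb Ee^{\lambda\bar\xi_1}$, which is finite. We may assume $\varphi\ge1$. Let $\bar\sigma$ be the first index at which $\bar\xi_1+\dots+\bar\xi_i$ exceeds $2r$. If $\sigma=\infty$, then all $|\xi_i|\le4r$, so $\bar\xi_i=\xi_i$ for all $i$ and $\bar\sigma=\infty$. Hence $\Pr[\bar\sigma\le m]\le\rho/2$. At time $\bar\sigma$ the partial sum is at most $6r$, and the later summands are independent of the past. Thus

$$\varphi^m\le e^{2r\lambda}+\sum_{i=1}^m\Pr[\bar\sigma=i]\,e^{6r\lambda}\varphi^{m-i}\le e^{2r\lambda}+\tfrac12\varphi^m.\qquad\square$$

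We return to the actual users, whose inputs may all differ.

**Lemma 3.5.** *The measures $\alpha_j$ can be chosen with $|\alpha_j|\ge1-4\delta'$ so that, for every $d\ge1$,*

$$\mathbb E\big(L_\alpha-1-(4+12d)r\big)_+\le18\delta'\rho^{d-1}.$$

*Moreover, $\mathbb E(1-17r-L_\beta)_+\le24\delta'$.*

*Proof.* Fix $\nu\in\{\alpha,\beta\}$. In this proof, let $s_j,\xi_j,\bar\xi_j$ denote the quantities above for $\omega=\mu_j$, evaluated at $Y_j$. Thus $\nu(Y_j)/\mu_j(Y_j)=1-s_j+m\xi_j$, and $0\le s_j\le\delta'$.

Let $T=\sum_{j\le N}\bar\xi_j$. By Lemma 3.4 and independence,

$$\mathbb Ee^{\pm\lambda T}\le(2e^{2r\lambda})^{N/m}\le2e^{2r\lambda}.$$

Using $z_+\le e^{\lambda z}/(e\lambda)$, $1/\lambda\le3r$, and $r\rho=4\delta'$, we get

$$\mathbb E\big(\pm T-(2+6d)r\big)_+\le\frac{2\rho^d}{e\lambda}\le9\delta'\rho^{d-1}.\tag{4}$$

Take $\nu=\alpha$ and define $\alpha_j=\min\{\alpha,\ (1-s_j+4rm)\mu_j\}$. Then

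$$1-|\alpha_j|=s_j+m\,\mathbb E(\xi_j-4r)_+\le4\delta'.$$

Also $\alpha_j(Y_j)/\mu_j(Y_j)\le1+m\bar\xi_j$, so $L_\alpha\le1+(m/N)T$. Since $m/N\le2$, the first inequality follows from (4).

Now take $\nu=\beta$. We have $\xi_j\ge\bar\xi_j-(|\xi_j|-4r)_+$ and $s_j\le\delta'\le r$. Therefore

$$(1-17r-L_\beta)_+\le2(-T-8r)_++2\sum_{j\le N}(|\xi_j|-4r)_+.$$

By (4) with $d=1$ and Lemma 3.4, the expectation is at most $18\delta'+6\delta'$. $\square$

The bound on $L_\beta$ is vacuous when $r\ge1/17$. For large $\epsilon'$ we use the following instead.

**Lemma 3.6.** *Let $\tau=e^{-\epsilon'}$. If $\delta'\le1/5$ and $m\ge8/\tau$, then $\Pr[L_\beta\le\tau^2/16]\le8\delta'$.*

*Proof.* Fix $j$, and take $\omega=\mu_j$ and $\nu=\beta$. Let $h=\lfloor\tau m/2\rfloor$ and $X'=\frac1m\sum_{i\le m-h}X_i$. The difference $\bar X-X'$ is independent of $X'$ and has mean at most $\tau/2$. By Jensen's inequality and Lemma 3.3,

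$$\mathbb E(\tau/2-X')_+\le\mathbb E(\tau-\bar X)_+\le\tau\delta'.$$

Hence $\Pr[X'\le\tau/4]\le4\delta'$. With $\theta=(4/\tau)\ln(1/\delta')$, it follows that $\mathbb Ee^{-\theta X'}\le5\delta'$. In other words,

$$\mathbb E\exp\left(-\frac\theta m\cdot\frac{\beta(Y_j)}{\mu_j(Y_j)}\right)\le(5\delta')^{1/(m-h)}.$$

We multiply these bounds over $j\le N$. The resulting exponent satisfies

$$\frac N{m-h}\ge1+\frac{h-1}m\ge1+\frac\tau2-\frac2m\ge1+\frac\tau4.$$

Since $N\le m$, we obtain $\mathbb Ee^{-\theta L_\beta}\le(5\delta')^{1+\tau/4}$. Markov's inequality bounds the desired probability by

$$e^{\theta\tau^2/16}(5\delta')^{1+\tau/4}=5^{1+\tau/4}\delta'\le8\delta'.\qquad\square$$

### 3.4 Putting it all Together

**Part (a).** Apply Lemma 3.5 with $r=r_0$ and $d=1$. In Lemma 3.2, take $\ell=1-17r\ge1/2$ and $u=1+16r$. Since $-\ln(1-z)\le(2\ln2)z$ on $[0,1/2]$, we have $\ln(u/\ell)\le40r$. The three error terms sum to at most $48\delta'+4\delta'+36\delta'=88\delta'$.

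**Part (b).** Suppose first that $m<8e^{\epsilon'}$. We use an observation of Cheu et al. [6]. Compare $m$ messages drawn from $\beta$ with $m-1$ drawn from $\beta$ and one from $\alpha$. For any set $U$, the event that some message lies in $U$ shows that

$$\alpha(U)\le e^{\epsilon'}m\,\beta(U)+\delta'.$$

By post-processing, $\mathbb E_Pg\le8e^{2\epsilon'}\mathbb E_Qg+\delta'$, which suffices.

Now suppose $m\ge8e^{\epsilon'}$. Apply Lemma 3.5 with $r=e^{\epsilon'}\ge r_0$ and $d=3$. In Lemma 3.2, take $u=1+40r\le41e^{\epsilon'}$ and $\ell=e^{-2\epsilon'}/16$. Then

$$\ln(u/\ell)\le3\epsilon'+\ln656\le3\epsilon'+7.$$

The first error term is at most $8\delta'$ by Lemma 3.6, and the second is at most $4\delta'$. The third is at most $18\delta'\rho^2/\ell=4608(\delta')^3\le\delta'$.

**The general statement.** We show that $C=1400$ works. If $\delta'\ge1/1088$, the claim is trivial, so assume otherwise.

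If $e^{\epsilon'}-1>1/34$, then $\epsilon'\ge1/35$. Hence $3\epsilon'+7\le248\epsilon'$, and (b) applies.

In the remaining case $r_0\le1/34$, so (a) applies, and $40r_0\le42\epsilon'+1280\delta'$. For a probability $p$ and $b,\eta\ge0$, an inequality $p\le e^bq+\eta$ implies $p\le q+\eta+(1-e^{-b})p\le q+\eta+b$. Taking $b=1280\delta'$ shows that $\mathcal R^\Sigma$ is $(\epsilon+42\epsilon',\,\delta+1368\delta')$-DP. This proves Theorem 3.1. $\square$

### 3.5 Explicit Bounds for $\epsilon_0$-Local Differentially Private Mechanisms

When the likelihood ratios are bounded, Step 2 can be replaced by a standard tail bound. Let $\mathcal R_a$ be the distribution of $\mathcal R(a)$, and put

$$\chi^2=\sup_{a,c}\ \sum_z\frac{(\mathcal R_a(z)-\mathcal R_c(z))^2}{\mathcal R_c(z)}.$$

**Corollary 3.7.** *Let $\mathcal R$ be $\epsilon_0$-LDP, and let $\Sigma$ be $(\epsilon,\delta)$-differentially oblivious for $t\le n-2$ corrupted users. For $0<\delta'\le1/2$, put $\Lambda=\ln(2/\delta')$ and*

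$$w=\sqrt{\frac{2\chi^2\Lambda}{n-t-1}}+\frac{(e^{\epsilon_0}-1)\Lambda}{3(n-t-1)}.$$

*If $w\le1/2$, then $\mathcal R^\Sigma$ is $\big(\epsilon+\ln\frac{1+w}{1-w},\ \delta+\delta'\big)$-DP for $t$ corrupted users.*

*Proof.* Assume $\epsilon_0>0$, and take $\alpha_j=\alpha$. The $N\ge n-t-1$ terms of $L_\alpha$, and those of $L_\beta$, have mean $1$ and variance at most $\chi^2$. They lie within $e^{\epsilon_0}-1$ of their mean.

Bernstein's inequality [5, Theorem 2.10] says that a sum of independent centered variables, bounded by $M$ and with total variance at most $v$, exceeds $\sqrt{2vz}+Mz/3$ with probability at most $e^{-z}$. It gives $\Pr[L_\beta<1-w]\le e^{-\Lambda}$, and $\Pr[L_\alpha-1>wz/\Lambda]\le e^{-z}$ for all $z\ge\Lambda$. Integrating the latter bound gives $\mathbb E(L_\alpha-1-w)_+\le(w/\Lambda)e^{-\Lambda}$.

Apply Lemma 3.2 with $\ell=1-w$ and $u=1+w$. The error terms sum to at most $2e^{-\Lambda}=\delta'$. $\square$

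A variable with mean $1$ and values in $[e^{-\epsilon_0},e^{\epsilon_0}]$ has variance at most $(e^{\epsilon_0}-1)(1-e^{-\epsilon_0})$. Hence $\chi\le e^{\epsilon_0/2}-e^{-\epsilon_0/2}$, and the corollary contains (1) whenever $e^{\epsilon_0}\le(n-t-1)/(16\Lambda)$.

## 4 Multi-Message Protocols That Do Not Survive

Both counterexamples use the same kind of shuffle. Let $f$ be a real function of the ordered message vector that changes by at most $\Delta$ under any transposition. The shuffle $\Sigma_f$ delivers the multiset, and also shows the server the value of $f$ plus Laplace noise of scale $\Delta/\epsilon$. We treat $\Sigma_f$ as an ideal functionality. A transposition does not change the multiset, so by the Laplace mechanism [8], $\Sigma_f$ is $(\epsilon,0)$-differentially oblivious for any number of corrupted users.

### 4.1 The Two-Message Protocol

Fix an integer $D\ge2$. User $i$, with input $x_i\in\{0,1\}$, chooses uniform $u_i\in\mathbb Z_{2D}$ and $b_i\in\{0,1\}$. It sends the tagged messages $(1,u_i)$ and $(2,v_i)$, where

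$$v_i=u_i+Dx_i+b_i\pmod{2D}.$$

**Theorem 4.1.** *Let $m=n-t\ge3$, $0<\epsilon'\le1$, $0<\delta'<1$, and $\Lambda=\ln(m/\delta')$. Suppose that $D=\lfloor\epsilon'\sqrt m/(30\Lambda)\rfloor\ge2$. Then the randomizer $\mathcal R$ above has the following properties.*

1. *$\mathcal R^{\mathcal S}$ is $(\epsilon',\delta')$-DP for $t$ corrupted users.*
2. *For every $\epsilon>0$, there is an $(\epsilon,0)$-differentially oblivious $\Sigma$ such that, in $\mathcal R^\Sigma$, the server alone computes $x_1\oplus\dots\oplus x_n$ with error probability at most $e^{-\epsilon D/4}$.*

Neighboring inputs have different parities. So for constant $\epsilon'$, inverse-polynomial $\delta'$, and $t\le n/2$, a shuffle with $\epsilon=O(\log^2n/\sqrt n)$ lets the server distinguish any two neighboring inputs with error at most $1/n$.

### 4.2 Analysis of the Two-Message Protocol

**The attack.** Let $f$ count the users who hold messages $(1,u)$ and $(2,v)$ with $v-u\in\{1,D+1\}$. A transposition affects at most two users, so $\Delta=2$. In an honest execution, $f=\sum_ib_i$. The multiset determines

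$$\sum_iv_i-\sum_iu_i=D\sum_ix_i+f\pmod{2D}.$$

The server subtracts the noisy value of $f$ and rounds to $0$ or $D$ modulo $2D$. It errs only if the noise has magnitude at least $D/2$, which has probability $e^{-\epsilon D/4}$.

**Privacy with a trusted shuffler.** Fix an ordered pair of neighboring inputs. At least $(m-1)/2\ge m/3$ honest users other than the target share an input $c$. Call them the *crowd*.

Condition on all coins except the crowd's bits $b_i$, and subtract $cD$ from all second messages. Crowd member $i$ now sends $u_i+b_i$. The target sends some fixed $w$ under the first input and $w+D$ under the second.

Let $s=\lceil m/(12D)\rceil$. The hypotheses give $\Lambda\ge1$ and $\sqrt m\ge60\Lambda$. Hence

$$s\ge8\Lambda,\qquad\frac m{48D}\ge\Lambda,\qquad\frac Ds\le\frac{(\epsilon')^2}{75\Lambda^2}.$$

For each $z\in\{w,\dots,w+D-1\}$, the number of crowd members with $u_i=z$ is binomial with mean at least $m/(6D)$. By a Chernoff bound, all $D$ of these numbers are at least $s$, except with probability $De^{-\Lambda}$. Assume this happens. Select $s$ such members for each $z$, and condition on all the remaining bits. Let $K_z\sim\mathrm{Bin}(s,1/2)$ count the ones among the bits selected for $z$.

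Write $\mathbf e_z$ for the histogram of the single message $z$. Under the first input, the histogram of second messages is a fixed vector plus

$$\mathbf e_w+\sum_zK_z(\mathbf e_{z+1}-\mathbf e_z).$$

Replacing $\mathbf e_w$ by $\mathbf e_{w+D}$ has the same effect as adding $1$ to every $K_z$. It therefore suffices to bound the log-likelihood ratio between the vectors $(K_z)_z$ and $(K_z+1)_z$. At the sampled point this ratio is

$$\sum_z\ln\frac{s-K_z+1}{K_z}.$$

Call $z$ *typical* if $|K_z-s/2|\le\sqrt{s\Lambda/2}$, and note that $\sqrt{s\Lambda/2}\le s/4$. By Hoeffding's inequality, all $z$ are typical except with probability $2De^{-\Lambda}$.

Let $\zeta_z=\ln((s-K_z)/K_z)$ for typical $z$, and $\zeta_z=0$ otherwise. The $\zeta_z$ are independent, symmetric, and bounded in absolute value by $\sqrt{32\Lambda/s}$. Their sum is therefore at most $8\Lambda\sqrt{D/s}$, except with probability $e^{-\Lambda}$. For typical $z$, the $z$th term of the log-likelihood ratio is at most $\zeta_z+4/s$. So, outside the exceptional events, the ratio is at most

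$$8\Lambda\sqrt{D/s}+4D/s\le\left(\frac8{\sqrt{75}}+\frac4{75}\right)\epsilon'\le\epsilon'.$$

The exceptional events have total probability at most $(3D+1)e^{-\Lambda}\le me^{-\Lambda}=\delta'$. This proves Theorem 4.1. $\square$

### 4.3 The Threshold for Many Messages

With more messages, even less leakage can break a protocol.

**Theorem 4.2.** *Fix $a>0$ and $0<\epsilon'\le1$, and let $n$ be sufficiently large. Let $t\le n/2$ and $\delta'=n^{-a}$, let $k\ge2a+7$ be an integer, and put*

$$L=\left\lfloor\frac n{2e}\,n^{-(2a+5)/(k-1)}\right\rfloor.$$

*There is a $k$-message randomizer $\mathcal R$ on $\{0,1\}$ with the following properties.*

1. *$\mathcal R^{\mathcal S}$ is $(\epsilon',\delta')$-DP for $t$ corrupted users.*
2. *For every $\epsilon>0$, there is an $(\epsilon,0)$-differentially oblivious $\Sigma$ such that, in $\mathcal R^\Sigma$, the server alone distinguishes the inputs $(0,\dots,0,0)$ and $(0,\dots,0,1)$ with error at most $2/n+e^{-\epsilon L/4}$ on each.*

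The proof is in Appendix A. Unlike the shuffle in Theorem 4.1, the one used there is not claimed to be efficient.

For $k=\lceil\ln n\rceil+1$ we have $L=\Omega(n)$, so $\epsilon=O(\log n/n)$ gives error at most $3/n$. The next observation shows that this is nearly the smallest possible $\epsilon$.

**Proposition 4.3.** *Let $\mathcal R$ be a $k$-message randomizer. If $\mathcal R^{\mathcal S}$ is $(\epsilon',\delta')$-DP and $\Sigma$ is $(\epsilon,0)$-differentially oblivious, both for $t$ corrupted users, then $\mathcal R^\Sigma$ is $(\epsilon'+kn\epsilon,\delta')$-DP for $t$ corrupted users.*

*Proof.* Define $g$, $P$, and $Q$ on vectors of honest messages as in Section 3.1. Let $G(\mathbf y)$ be the maximum of $g$ over all rearrangements of $\mathbf y$. Then $G$ depends only on the multiset. Any rearrangement is a product of at most $kn$ transpositions, so $G\le e^{kn\epsilon}g$. Hence

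$$\mathbb E_Pg\le\mathbb E_PG\le e^{\epsilon'}\mathbb E_QG+\delta'\le e^{\epsilon'+kn\epsilon}\mathbb E_Qg+\delta'.\qquad\square$$

## A Proof of Theorem 4.2

**The randomizer.** Let

$$q=\left\lfloor\frac{(\delta')^2}{16n}\left(\frac n{2e}\right)^{k-2}\right\rfloor.$$

For large $n$ we have $L\ge2$. The quantity inside the floor is at least $(e/8)n^3L^{k-1}$, so for $n\ge24$,

$$q\ge4n^2L^{k-1}.\tag{5}$$

User $i$ chooses a uniform bit $b_i$. It splits $2x_i+b_i$ into $k$ additive shares in $\mathbb Z_q$, uniformly at random, and sends the $j$th share with tag $j$.

Both halves of the proof use the following count.

**Lemma A.1.** *Consider a loopless multigraph with $p$ vertices, $E$ edges, and $c$ components. At most $q^{E-p+c}$ labelings of its edges by elements of $\mathbb Z_q$ have a prescribed sum at every vertex.*

*Proof.* A spanning forest has $p-c$ edges. The labels outside it determine the labels in it, by repeatedly removing a leaf. $\square$

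**Privacy with a trusted shuffler.** Let $m\in[n/2,n]$ be the number of honest users, and condition on their bits $b_i$. Their multiset of messages is equivalent to the $m\times k$ array of shares with each column independently and uniformly permuted. Call the distribution of this array $F$. Let $U$ be uniform on the $q^{km-1}$ arrays with the same total. We show that $F$ is close to $U$.

Take two independent choices of the column permutations. Each choice partitions the cells of the array into $m$ groups, one per user. Form a bipartite multigraph whose vertices are the $2m$ groups and whose edges are the $km$ cells. It is a union of $k$ independent uniform perfect matchings. Let $c$ be its number of components.

Given the permutations, the array is uniform on $q^{(k-1)m}$ possibilities. Lemma A.1 therefore gives

$$\sum_zF(z)^2\le q^{-2(k-1)m}\,\mathbb E\,q^{km-2m+c}=q^{-km}\,\mathbb E\,q^c.$$

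Since $F$ is supported within the support of $U$, Cauchy–Schwarz bounds the total variation distance by

$$\mathrm{TV}(F,U)\le\tfrac12\sqrt{\mathbb E\,q^{c-1}-1}.$$

The number $q^c$ counts the colorings of the vertices with $q$ colors in which every edge is monochromatic. Consider a coloring of the left side with $j$ nonempty classes, of sizes $m_1,\dots,m_j$, and let $M=m!/(m_1!\cdots m_j!)$. The first matching forces the colors on the right. Each other matching respects them with probability $1/M$. Hence

$$\mathbb E\,q^c=\sum_{j\ge1}\binom qj\sum_{\substack{m_1+\dots+m_j=m\\m_1,\dots,m_j\ge1}}M^{-(k-2)}.$$

The inner sum has at most $m^{j-1}$ terms, and in each of them

$$M\ge\frac{m!}{(m-j+1)!}\ge(m!)^{(j-1)/m}\ge(m/e)^{j-1}.$$

Put $\theta=qm(e/m)^{k-2}$. The choice of $q$ gives $\theta\le(\delta')^2/16$. Therefore

$$\mathbb E\,q^{c-1}\le\sum_{j\ge1}\frac{\theta^{j-1}}{j!}\le1+\theta,$$

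and $\mathrm{TV}(F,U)\le\delta'/8$.

So, up to distance $\delta'/8$, the honest multiset can be simulated from the total $2\sum_ix_i+\mathrm{Bin}(m,1/2)$ of the honest users. This total is an instance of the binomial mechanism [7], and is $(\epsilon',\delta'/2)$-DP for large $n$. Indeed, the binomial lies within $\sqrt{(m/2)\ln(4/\delta')}$ of its mean except with probability $\delta'/2$. In that range, shifting by $2$ changes its probabilities by a factor $1+O(\sqrt{\log n/n})$.

The additive term for the multiset is thus at most $\delta'/2+(1+e^{\epsilon'})\delta'/8\le\delta'$.

**The attack.** Call an arrangement of the $kn$ messages *valid* if every user holds one message of each tag, and every user's shares sum to $0$ or $1$. Let $f(\mathbf y)$ be the smaller of $L/2$ and the least number of transpositions that make $\mathbf y$ valid. If no rearrangement is valid, let $f(\mathbf y)=L/2$. Then $\Delta=1$.

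On the all-zero input, $f=0$. We show that on input $(0,\dots,0,1)$ we have $f=L/2$, except with probability $2/n$. Comparing the noisy value of $f$ with $L/4$ then gives the claimed error.

Suppose that fewer than $L/2$ transpositions make the vector valid. They touch fewer than $L$ users. Form the $k$-regular bipartite multigraph that joins the original holder of each message, on the left, to its final holder, on the right.

The component containing the left copy of user $n$ has the same number $j$ of vertices on each side. User $n$'s shares sum to $2$ or $3$, and $q\ge4$, so these shares cannot stay together. Thus $j\ge2$. The two copies of an untouched user form a component by themselves, so $j\le L$.

We take a union bound over the following descriptions of this component:

- the other $j-1$ original holders, in at most $n^{j-1}$ ways;
- a connected regrouping of the $jk$ messages into $j$ groups with one message of each tag, in at most $(j!)^{k-1}\le L^{(k-1)(j-1)}$ ways;
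- the $j$ new sums, in $2^j\le4^{j-1}$ ways.

Fix a description and the bits $b_i$. The $jk$ shares are uniform on the $q^{jk-j}$ solutions of the original equations. By Lemma A.1, at most $q^{jk-2j+1}$ of these solutions also have the new sums. So the description occurs with probability at most $q^{-(j-1)}$. By (5), the total probability is at most

$$\sum_{j=2}^L\left(\frac{4nL^{k-1}}q\right)^{j-1}\le\sum_{j\ge2}n^{-(j-1)}\le\frac2n.\qquad\square$$
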